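# The Price of Probing in Online Minimization of Age of Information and Transmission Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a device that sends status updates over an adversarial ON/OFF channel and pays for its transmissions and for the Age-of-Information at the destination. Online algorithms with constant competitive ratios are known, but they see the channel state for free in every slot. We ask what can be guaranteed when a probe of the channel costs $p$ and a transmission costs $c$. The answer is governed by $\kappa=p/\sqrt{2(p+c)}$. The optimal deterministic competitive ratio is $\kappa^{2/3}+\frac23\kappa^{1/3}+O(1)$, and the optimal randomized ratio is $(3^{3/4}/2+o(1))\sqrt\kappa$ as $\kappa\to\infty$. We then give the device an untrusted prediction of when to update. For all $\kappa\ge1$ and $\varepsilon\in(0,1]$, we determine up to constant factors the best robustness of a $(1+\varepsilon)$-consistent algorithm, with and without randomization. Each tradeoff has three regimes, and the deterministic one is flat in its middle regime.

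## 1 Introduction

A battery-powered sensor has to weigh the energy spent on updates against the staleness of the data at its access point (AP). Staleness is commonly measured by the *Age-of-Information* (AoI) [4]. For an ON/OFF channel with no statistical model, Liu et al. [1] give an online algorithm, PDOA, whose total cost is within a factor of 3 of the offline optimum. They also give a learning-augmented version that uses a machine learning (ML) prediction of the transmission times.

These algorithms probe the channel in every slot, and the probes are not charged. Liu et al. name this overhead as a limitation but do not model it. It can be the dominant cost. On a good channel, an optimal schedule transmits about once every $\sqrt{2c}$ slots, where $c$ is the transmission cost. Continuous probing therefore uses more energy than transmitting as soon as a probe costs more than about $\sqrt{c/2}$. A device that probes less often, however, cannot tell an outage from a channel that is ON whenever it is not looking.

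This leads to our question: *how does the best possible guarantee depend on the price of observing the channel?* We charge $p$ per probe, set $\kappa=p/\sqrt{2(p+c)}$, and prove three results.

*First*, we determine the optimal deterministic competitive ratio (CR) up to an additive constant, for all $p$ and $c$. It is the solution $\rho\ge1$ of $\rho^{3/2}-\rho=\kappa$, which grows as $\kappa^{2/3}$. The CR of PDOA is $\Omega(\kappa)$.

*Second*, we show that one random offset improves the CR to $(3^{3/4}/2)\sqrt\kappa+O(1)$, and that the leading constant is optimal. Hence a bounded CR is possible exactly when $p=O(1+\sqrt c)$.

*Finally*, we determine the deterministic and randomized consistency–robustness tradeoffs up to constant factors. A prediction can now do harm by recommending many OFF slots, and the device cannot audit the prediction without paying for it.

Section 2 discusses earlier work, and Section 3 states the model. Sections 4 and 5 treat algorithms without and with predictions. Section 6 lists limitations, and Section 7 concludes. Full proofs are in the appendices.

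## 2 Related Work

Three lines of research are relevant.

***Stationary AoI.*** Costly observation is well studied for stochastic channels. Jaiswal et al. [5] charge separately for probing and sampling, and Yao et al. [6] treat Markov channels with absent or delayed sensing. For i.i.d. channels it is optimal to sleep until the AoI reaches a threshold and then retry until success [7], [8]. Our deterministic algorithm has this known form. What is new is its threshold and its worst-case optimality.

***Non-stationary AoI.*** The closest works are [1]–[3]. Tseng and Hsu [2] introduced the adversarial problem and related it to TCP acknowledgment [9]. Hsu and Tseng [3] allow varying update costs and aging rates, as well as ML advice. In all three, the device is told whether it can update in the current slot. Adversarial multi-user scheduling has been studied both without [10] and with [11] channel state information, but attempts are free there. To our knowledge, no earlier competitive analysis of AoI charges for channel observations or failed attempts.

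***Learning-augmented Online Algorithms.*** Consistency and robustness originate in [12]. Our form of consistency, which compares against the cost of following the prediction, is that of [1], [13]. Optimal tradeoffs for other problems appear in [14].

We also use several standard ideas: doubling, Yao's averaging principle, a uniform random offset as in the rounding of [2], and independent thinning of update opportunities as in [15].

## 3 System Model and Problem Formulation

***System Model.*** Time is slotted, $t=1,\dots,T$. The channel $\mathbf s=(s(1),\dots,s(T))\in\{0,1\}^T$ is fixed in advance, and $s(t)=1$ means ON. In each slot the device may *probe* at cost $p\ge0$, which reveals $s(t)$. If the probe finds the channel ON, the device may transmit at cost $c\ge0$. We call this an *update*. The AoI starts at $a(0)=0$. It is $a(t)=0$ if there is an update in slot $t$, and $a(t)=a(t-1)+1$ otherwise.

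The case $p=0$ is the model of [1]. The case $c=0$ describes a device with no channel state information, which pays $p$ per attempt and learns only whether the attempt succeeded.

***Problem Formulation.*** The cost of an algorithm $\pi$ is
$$C(\mathbf s,\pi)=p\cdot\#\{\text{probes}\}+c\cdot\#\{\text{updates}\}+\sum_{t=1}^Ta(t).$$
The last term is the *staleness cost*. An online algorithm knows $p$, $c$ and the results of its own probes, but not $T$. The offline optimum $OPT=OPT(\mathbf s)$ knows $\mathbf s$, so it probes only when it updates. An algorithm is $\beta$-competitive if $\mathbb E\,C(\mathbf s,\pi)\le\beta\cdot OPT(\mathbf s)$ for all $\mathbf s$.

We assume $p+c\ge1$ and write
$$K=p+c,\qquad \mu=\sqrt{2K},\qquad g=\lceil\mu\rceil,\qquad \kappa=p/\mu,\qquad H(n)=n(n+1)/2 .$$
Here $K$ is the cost of an update and $\mu$ is the ideal update period on an always-ON channel. Since $p\le K$, we have $\kappa\le\mu/2$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

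A *phase* of an algorithm begins in slot 1 or just after an update. It ends with the next update or with slot $T$.

## 4 Robust Online Algorithms

We first bound the offline cost, and then treat deterministic and randomized algorithms.

### 4.1 Bounds on the Offline Cost

**Lemma 1.** *(i) In any $n$ consecutive slots, every schedule pays at least $(\mu-\frac12)n-K$, and at least $\min\{H(n),(\mu-\frac12)n/2\}$. In particular,*
$$\mu T\le4\,OPT\qquad\text{whenever }T\ge\mu. \tag{1}$$
*(ii) Let $\mu\ge2$. Consider $n$ consecutive slots entered with AoI $0$, whose maximal OFF runs have lengths $r_1,r_2,\dots$. Some schedule pays at most $\mu n+\sum_iH(r_i)$ in these slots.*

The proof is in Appendix A. We also use the fact that every schedule pays at least $H(r)$ during $r$ consecutive OFF slots.

### 4.2 Deterministic Algorithm Design and Analysis

Let $z\ge1$ solve $z^3-z^2=\kappa$, and put $\rho=z^2$ and $w=z^2-z$. Then $\rho=\kappa^{2/3}+\frac23\kappa^{1/3}+O(1)$.

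> **Algorithm 1 (Sleep-and-Probe).** In each phase, stay idle for $W=\lceil(w+2)\mu\rceil$ slots. Then probe every slot until one is ON, and update in that slot.

**Theorem 1.** *Algorithm 1 is $(\rho+20)$-competitive. Every deterministic online algorithm has CR at least $\rho-4$.*

Appendix B contains the proof. The idea is that $\ell$ consecutive failed probes cost $p\ell$ but certify an offline cost of only about $\ell^2/2$. The difference must be covered by what the optimum pays while the device sleeps, and a long sleep is expensive in itself. The ratio $\rho$ balances these two effects.

**Remark 1.** PDOA has CR $\Omega(\kappa)$ even if it probes only after reaching its threshold. On an all-OFF channel with $T=2g$, it makes at least $g$ probes, while $OPT=O(\mu^2)$.

### 4.3 Randomized Algorithm Design and Analysis

Theorem 1 gives a constant CR for $\kappa\le1$, so we assume $\kappa\ge1$ from now on. This implies $\mu\ge2$.

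> **Algorithm 2 (Random Alarm).** Let $W=\lceil3^{1/4}\sqrt\kappa\,\mu\rceil$, and draw $U$ uniformly from $\{0,\dots,W-1\}$. Set alarms in the slots $g+U+kW$ for $k\ge0$. Starting at each alarm, probe every slot until one is ON, and update in that slot. Overlapping searches are merged.

**Theorem 2.** *Let $r=\frac{3^{3/4}}2\sqrt\kappa$. Algorithm 2 is $(r+O(1))$-competitive. Every randomized online algorithm has CR at least $r-O(\kappa^{1/4})$.*

The proof is in Appendix C. The random offset prevents the adversary from starting an outage just as the device wakes up. The hardest channel has an ON slot about every $\sqrt3\mu$ slots, with an offset that is redrawn from time to time. The lower bounds in Theorems 1 and 2 hold on arbitrarily long horizons.

**Remark 2.** With no channel state information ($c=0$), the optimal ratios are asymptotic to $(p/2)^{1/3}$ and $(27p/32)^{1/4}$.

**Remark 3.** One may also allow transmissions without a probe, with feedback, so that the optimum pays only $c\ge1$ per update. Both theorems then hold with $K=c$, with $p$ replaced by $\min\{p,c\}$, and with 21 in place of 20. Indeed, the lower bounds charge the device only for observations and staleness, and in the upper bounds an update costs at most $2K$ instead of $K$.

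## 5 Learning-augmented Online Algorithms

### 5.1 Machine Learning Predictions

As in [1], a prediction $\mathcal P$ is a set of slots. It is fixed in advance, and the device learns at the start of slot $t$ whether $t\in\mathcal P$. Following $\mathcal P$ means probing exactly in these slots and updating when the channel is ON. We write $C(\mathbf s,\mathcal P)$ for the resulting cost.

An algorithm is *$(1+\varepsilon)$-consistent* if its expected cost is at most $(1+\varepsilon)C(\mathbf s,\mathcal P)$ for all $\mathbf s$ and $\mathcal P$. It is *$\beta$-robust* if its expected cost is at most $\beta\cdot OPT(\mathbf s)$ for all $\mathcal P$ and all $\mathbf s$ with $T\ge\mu$. We exclude horizons shorter than one ideal update period, where $OPT$ can be far below the cost of a single update.

### 5.2 Learning-augmented Online Algorithm Design

Let $\lambda=1/\lceil10/\varepsilon\rceil$. In slot $t$, let $\tau=a(t-1)+1$ be the position of $t$ in its phase. Let $N$ be the number of predicted slots in the phase up to and including $t$. A slot is *young* if $4\tau^2\le\lambda K$.

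Both algorithms below use three types of probes.

- *Advised probes* follow the prediction. A predicted slot is skipped with probability $\delta$ and receives an advised probe otherwise.
- *Age probes* protect against a prediction that recommends too little.
- *Check probes* look for ON slots missed by a prediction that recommends too much.

The device updates whenever a probe finds the channel ON. It then cancels all pending probes.

> **Algorithm 3 (deterministic).** Let $\zeta=\lceil(\kappa/\lambda)^{1/3}\rceil$, $\ell=\lceil\zeta\mu\rceil$ and $W=\zeta\ell$.
>
> 1. *Advised.* Set $\delta=1$ if the slot is young or $pN>2\tau^2/\lambda^2$. Otherwise set $\delta=0$.
> 2. *Age.* Probe if $2^kW<\tau\le2^k(W+\ell)$ for some integer $k\ge0$.
> 3. *Check.* When the number of advised probes in the phase reaches $2^kg/\lambda$ for some integer $k\ge0$, probe the next $2^kg$ slots.

> **Algorithm 4 (randomized).** Let $\theta=\sqrt{\lambda/\kappa}$, $W=\lceil\mu/\theta\rceil$, $R=(\kappa^2/\lambda)^{1/3}$ and $G=\lceil p/R\rceil$. All random draws are independent.
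>
> 1. *Advised.* Let $u=\lambda pN/(32\tau^2)$. Set $\delta=1$ if the slot is young or $u>1/2$. Otherwise set $\delta=u$.
> 2. *Age.* If $\tau>W$, probe with probability $\theta$.
> 3. *Check.* Call a predicted slot *dense* if $\delta<1$ and $pN\ge16R\mu\tau$. At a dense slot, with probability $\delta/4$, schedule a probe in a uniformly random one of the next $G$ slots.

### 5.3 Learning-augmented Online Algorithm Analysis

Let $\beta_{\rm det}(\varepsilon)$ and $\beta_{\rm rand}(\varepsilon)$ be the best robustness of a deterministic and of a randomized $(1+\varepsilon)$-consistent algorithm.

**Theorem 3.** *For all $\kappa\ge1$ and $\varepsilon\in(0,1]$,*
$$\beta_{\rm det}(\varepsilon)=\Theta\Big((\kappa/\varepsilon)^{2/3}+\min\big\{\kappa,\ (\kappa/\varepsilon^2)^{2/3}\big\}\Big), \tag{2}$$
$$\beta_{\rm rand}(\varepsilon)=\Theta\Big((\kappa/\varepsilon)^{1/2}+\min\big\{(\kappa/\varepsilon^3)^{1/2},\ (\kappa^2/\varepsilon)^{1/3}\big\}\Big). \tag{3}$$

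Equivalently, the optimal robustness has the following orders.

| | Large $\varepsilon$ | Intermediate $\varepsilon$ | Small $\varepsilon$ |
|---|---|---|---|
| Deterministic | $\kappa^{2/3}\varepsilon^{-4/3}$ for $\varepsilon\ge\kappa^{-1/4}$ | $\kappa$ | $(\kappa/\varepsilon)^{2/3}$ for $\varepsilon\le\kappa^{-1/2}$ |
| Randomized | $\kappa^{1/2}\varepsilon^{-3/2}$ for $\varepsilon\ge\kappa^{-1/7}$ | $\kappa^{2/3}\varepsilon^{-1/3}$ | $(\kappa/\varepsilon)^{1/2}$ for $\varepsilon\le\kappa^{-1}$ |

The theorem follows from the next three lemmas.

**Lemma 2 (Robustness).** *Algorithms 3 and 4 have robustness at most of the orders in (2) and (3), respectively.*

The age probes bound the staleness cost by the first term of each formula. The main task is to bound the cost of the advised probes. The check probes ensure that heavy spending on the prediction either ends the phase or coincides with outages that the optimum also pays for. See Appendix D.

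**Lemma 3 (Consistency).** *Algorithms 3 and 4 are $(1+\varepsilon)$-consistent.*

Skipping an ON slot at position $\tau$ with probability $\delta$ loses about $\delta^2\tau^2/\lambda$, beyond a $\lambda$-fraction of the prediction's cost. Algorithm 3 skips only when this loss is affordable. Algorithm 4 pays for the loss, and for its check probes, with the energy saved by skipping. See Appendix E.

**Lemma 4 (Lower bounds).** *Every deterministic $(1+\varepsilon)$-consistent algorithm has robustness at least of the order in (2). Every randomized one has robustness at least of the order in (3), even if it is given all of $\mathcal P$ at time $0$.*

The first term of each bound comes from an empty prediction. The second comes from a prediction that is silent for a while and then recommends many OFF slots. See Appendix F.

**Remark 4.** For fixed $\varepsilon$, consistency costs only a constant factor over Theorems 1 and 2. In the deterministic case, improving $\varepsilon$ from $\kappa^{-1/4}$ to $\kappa^{-1/2}$ also costs only a constant factor.

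## 6 Limitations

***Limitations in System Model.*** Probes are error-free, and neither the channel nor the prediction reacts to the device. The lower bounds use ON periods as short as one slot, so channels with a long coherence time may allow better ratios.

***Limitations in Analysis.*** We have not optimized additive or hidden constants, and for small $\kappa$ the algorithms of [1]–[3] may be preferable. Theorem 2 leaves a gap of $O(\kappa^{1/4})$. The lower bounds in Theorem 3 use definitions with no additive constant, as in [1]. The lower bound for the second term of (2) also uses the slot-by-slot arrival of the prediction. We report no experiments.

## 7 Conclusion

We determined how the price of observing the channel affects online minimization of AoI and transmission costs. A constant CR survives exactly as long as $p=O(1+\sqrt c)$. Beyond that point, the optimal ratio grows as $\kappa^{2/3}$ without randomization and as $(3^{3/4}/2)\sqrt\kappa$ with it. With untrusted predictions, both optimal tradeoffs have three regimes. It remains open whether a deterministic algorithm gains from seeing the whole prediction in advance.

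## Appendix A: Proof of Lemma 1

For every $h$,
$$K+h(h-1)/2=(\mu-\tfrac12)h+(h-\mu)^2/2. \tag{4}$$

(i) Cut the $n$ slots just before every update. A piece of $h$ slots that begins with an update costs at least the left side of (4). The initial piece costs at least that amount minus $K$. Summing gives the first bound.

If there is no update, the cost is at least $H(n)$. Otherwise it is at least $K$, and averaging this with the first bound gives $(\mu-\frac12)n/2$. For $n\ge\mu$, both quantities are at least $\mu n/4$.

(ii) Always update in the first ON slot at distance at least $g$ from the previous update. If that distance is $g+j$, then the $j$ slots before the update are OFF. By (4), these $g+j$ slots cost at most
$$(\mu-\tfrac12)(g+j)+(j+1)^2/2\le\mu(g+j)+H(j).$$
Suppose $m$ slots remain after the last update. If $m<g$, they cost $H(m)\le\mu m$. Otherwise $m=g+j-1$ and the last $j$ slots are OFF. The same estimate then gives $H(m)\le\mu(m+1)+H(j)-K\le\mu m+H(j)$, since $\mu\ge2$. Different pieces use different OFF runs, so summing proves the claim. ∎

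For later use, fix an optimal schedule with updates $t_1<\dots<t_{n^*}$, AoI $o(t)$ and staleness cost $A$. Put $t_0=0$, $t_{n^*+1}=T+1$ and $h_i=t_{i+1}-t_i$. Then
$$OPT=A+Kn^*,\qquad\sum_ih_i=T+1,\qquad\sum_ih_i^2=2A+T+1. \tag{5}$$

## Appendix B: Proof of Theorem 1

Substituting $\kappa=z^3-z^2$, $\rho=z^2$ and $w=z^2-z$ verifies, for all $x$ and $y$,
$$(w+x)^2+2\kappa x=\rho(2w+x^2)-(\rho-1)(x-z)^2, \tag{6}$$
$$(y+z)^2+2\kappa z=\rho(2y+\rho)+(y-w)^2. \tag{7}$$
Also, $w=\kappa/z\le\mu/2$.

**Upper bound.** We compare costs phase by phase. A phase with at least $W$ slots consists of $W$ idle slots, then $x\mu$ failed probes for some $x\ge0$, and at most one update. We have $H(n)\le(n+\frac12)^2/2$ and $W+\frac12\le(w+4)\mu$. By (6) and $8x\le4x^2+4$, the algorithm pays at most
$$K\big[(w+x+4)^2+2\kappa x+1\big]\le K\big[(\rho+4)(2w+x^2)+21\big].$$
Apply Lemma 1(i) to the idle slots and add the cost of the OFF run. The optimum pays at least
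$$K\big[(2-1/\mu)(w+2)-1+x^2\big]\ge K(2w+x^2+1),$$
because $(w+2)/\mu\le2$. The ratio is at most $\rho+20$.

The last phase may have $n<W$ slots. Then the algorithm pays $H(n)$. By Lemma 1(i), the ratio is at most $\max\{1,W/(\mu-\frac12)\}\le(w+3)(1+1/\mu)\le w+6$.

**Lower bound.** The claim is trivial for $\rho<5$, so assume $\rho\ge5$. Then $z\ge2.2$ and $\mu\ge2\kappa\ge5z\ge11$. Let $L=\lceil z\mu\rceil$.

We build the channel by simulating the algorithm. An unprobed slot is ON. A probed slot is OFF, unless it directly follows $L$ OFF slots. In that case it is ON, and we call it a *release*. Thus OFF runs have length at most $L$, and the algorithm can update only at releases.

If there are finitely many releases, the algorithm's cost grows quadratically in $T$, while $OPT$ grows linearly by Lemma 1(ii). Otherwise, cut time just after each release. A piece consists of $n=y\mu\ge0$ slots, then $L$ OFF slots, then the release. Let $f$ be the number of OFF slots among the first $n$. All OFF slots are probed, so by (7) the algorithm pays at least
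$$H(n+L)+p(L+f)\ge K\big[(y+z)^2+2\kappa z\big]+pf\ge\rho K(2y+\rho)+pf.$$

If $n\ge1$, slot $n$ of the piece is ON. Let the offline schedule use Lemma 1(ii) before that slot and update in it. Let it also update at the release. Since $H(L)\le K\rho+\frac32z\mu+1\le K(\rho+1)$, it pays at most
$$\mu n+f(L+1)/2+2K+H(L)\le K(2y+\rho+3)+f(L+1)/2 .$$
Now $\rho(2y+\rho)\ge(\rho-3)(2y+\rho+3)$. Moreover $p=\rho(z-1)\mu\ge\rho(L+1)/2$, because $(z-2)\mu\ge2$. The ratio is therefore at least $\rho-3$ on every piece. Ending the channel at any release completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Upper bound.** If $T<g$, the algorithm never probes, and Lemma 1(i) bounds its ratio by 2. So assume $T\ge g$, which makes (1) available. We use the notation of (5). Each slot is an alarm with probability at most $1/W$.

*Failed probes.* The slot $\sigma=t-o(t)$ is ON or is slot 0. A failed probe in slot $t$ therefore requires an alarm in $(\sigma,t]$. The expected cost of failed probes is at most $pA/W\le3^{-1/4}\sqrt\kappa\,A$.

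*Updates.* There is at most one update per alarm, so their expected cost is at most $KT/W\le\mu T/2=O(OPT)$.

*Staleness.* The variable $V=(\sigma-g-U)\bmod W$ is uniform on $\{0,\dots,W-1\}$. If $\sigma\ge g+U$, then $\sigma-V$ is an alarm and $a(\sigma)\le V$. Otherwise $a(\sigma)\le\sigma\le g+V$. Hence $\mathbb E\,a(t)\le o(t)+g+(W-1)/2$.

Together, these give
$$\mathbb E\,C\le3^{-1/4}\sqrt\kappa\,A+\tfrac12\,3^{1/4}\sqrt\kappa\,\mu T+O(OPT).$$
Sum the inequalities $\mu h_i\le h_i^2/(2\sqrt3)+\sqrt3K$ and use (5) to obtain
$$\mu T\le A/\sqrt3+\sqrt3K(n^*+1)+T.$$
Since $\sqrt\kappa\,T\le\mu T=O(OPT)$, it follows that
$$\mathbb E\,C\le r(A+Kn^*)+rK+O(OPT).$$
If $T\ge\sqrt\kappa\,\mu/20$, then $rK=O(\mu T)=O(OPT)$ and we are done. Otherwise, bound the staleness cost directly by $T^2\le\sqrt\kappa\,OPT/5$. The ratio is then at most $(3^{-1/4}+\frac15)\sqrt\kappa+O(1)\le r+O(1)$.

**Lower bound.** Let $D=\lceil\sqrt3\mu\rceil$ and $m=\lceil\kappa^{1/4}\rceil\le\mu$. Divide the horizon into frames of $mD$ slots. Independently in each frame, the ON slots form a uniformly random residue class modulo $D$.

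A schedule that updates in every ON slot has gaps of length $D$ inside frames and at most $2D$ elsewhere. So for every realization,
$$OPT\le T\,(K/D+D/2)\big(1+O(1/m)\big)\le T\,\frac{2\mu}{\sqrt3}\big(1+O(1/m)\big). \tag{8}$$

Fix a deterministic algorithm, and call a frame *found* if the algorithm probes an ON slot in it. Condition on the earlier frames. Until the current frame is found, the probes in it follow a fixed sequence. Suppose this sequence meets $j\le D$ residue classes. Then the frame is found with probability $j/D$, and the expected number of probes in it is at least
$$\frac{1+\dots+j+(D-j)j}{D}\ge\frac jD\cdot\frac D2 .$$
If $\Phi$ is the number of found frames, the expected probing cost is thus at least $\frac{pD}2\mathbb E\Phi$.

The other frames form at most $\Phi+1$ intervals with no update. By convexity, the staleness cost is at least
$$\frac{(T-\Phi mD)^2}{2(\Phi+1)}\ge\frac{T^2}{2(\Phi+1)}-TmD .$$
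Jensen's inequality and the AM–GM inequality now give
$$\mathbb E\,C\ge T\big(\sqrt{pD}-mD\big)-pD/2 .$$
By averaging, every randomized algorithm has at least this expected cost on some realization. Divide by (8), use $\sqrt{pD}\ge3^{1/4}\sqrt\kappa\,\mu$, and let $T\to\infty$. The ratio is at least $r-O(m)-O(\sqrt\kappa/m)=r-O(\kappa^{1/4})$. ∎

## Appendix D: Proof of Lemma 2

Let $B$ be the algorithm's staleness cost and $F$ its number of advised probes. A probe requested by several rules is charged to each of them. For a phase $j$, let $n_j$ be its length, $F_j$ its number of advised probes, and $OPT_j$ the cost of the optimum in its slots. Then $\sum_jn_j^2\le2B+T$. Note that $c\le K\le p\mu$, since $\kappa\ge1$.

We begin with the overhead of the age and check probes.

**Lemma 5.** *(a) In both algorithms, the age probes and their transmissions cost at most $6\lambda\,\mathbb EB$ in expectation.*

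*(b) In Algorithm 3, the check probes and their transmissions cost at most $3\lambda pF$. In Algorithm 4, the expected number of check probes is at most $\mathbb EF$.*

*Proof.* (a) In Algorithm 3 we have $c\le p\ell\le\lambda\zeta^3\mu\ell\le\lambda W^2$. Suppose the last block of age probes started in a phase has index $k$. The cost in that phase is at most $2^{k+1}p\ell+c\le3\cdot4^k\lambda W^2$. The staleness cost of the phase is at least $4^kW^2/2$.

In Algorithm 4, a slot $t$ with $\tau>W$ has expected probing cost $p\theta\le\lambda W\le\lambda a(t-1)$. A phase containing such a slot has staleness cost at least $H(W)\ge c/\lambda$. The total is at most $2\lambda\,\mathbb EB$.

(b) In Algorithm 3, suppose the last check block of phase $j$ has index $k$. The cost is at most $2^{k+1}gp+c\le3\cdot2^kgp\le3\lambda pF_j$. In Algorithm 4, a dense slot has $\delta\le1/2$, so $\delta/4\le1-\delta$. ∎

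Now let $T\ge\mu$. By Lemma 5, it suffices to bound $B$, the transmission cost and $pF$. We use (1) and $\lambda=\Theta(\varepsilon)$ throughout.

**Step 1: staleness.** In Algorithm 3, the phases with $n_j\le2W$ contribute at most $2WT=O(\zeta^2)OPT$. For a longer phase, take the largest $k\ge0$ with $2^{k+1}W<n_j$. Age block $k$ ends before the last slot of the phase, so all its $2^k\ell\ge n_j/(4\zeta)$ slots are OFF. Hence $OPT_j\ge n_j^2/(32\zeta^2)$, and
$$B=O\big((\kappa/\lambda)^{2/3}\big)\,OPT.$$

In Algorithm 4, draw the coins for the age probes of all slots in advance, and use the notation of (5). If the coin of slot $t_i$ calls for a probe, then $a(t_i)\le W$. So for $t_k\le t<t_{k+1}$ we have $\mathbb E\,a(t)\le W+\sum_{i\le k}h_i(1-\theta)^{k-i}$. Sum over $t$ and apply the Cauchy–Schwarz inequality for each value of $k-i$:
$$\mathbb EB\le WT+\theta^{-1}\sum_ih_i^2=O\big((\kappa/\lambda)^{1/2}\big)\,OPT.$$

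**Step 2: transmissions.** No probe of any type occurs in a young slot. Every phase ending in an update therefore has more than $\sqrt{\lambda K}/2$ slots. Transmissions cost at most $2T\sqrt{K/\lambda}=O(\lambda^{-1/2})\,OPT$.

**Step 3: advised probes.** We always have $pF\le pT\le4\kappa\,OPT$. If $\lambda\kappa<1$, then $\kappa\le(\kappa/\lambda)^{1/2}$ and the proof is complete. Assume $\lambda\kappa\ge1$.

*Case 1: Algorithm 3.* Let $S=(\kappa/\lambda^2)^{2/3}$. The skipping rule gives $pF_j\le2n_j^2/\lambda^2$.

If $F_j\le2g/\lambda$, then also $pF_j\le4\kappa\mu^2/\lambda$. The geometric mean of these two bounds gives $pF_j\le3\mu n_j\sqrt{\kappa/\lambda^3}\le3S\mu n_j$.

Otherwise, take the largest $k\ge0$ with $2^{k+1}g/\lambda<F_j$. The phase continues for more than $2^kg$ slots after check block $k$ is launched. All $2^kg\ge\lambda F_j/4$ slots of that block are therefore OFF, so $OPT_j\ge\lambda^2F_j^2/32$. Consequently,
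$$(pF_j)^3\le\frac{2n_j^2}{\lambda^2}\cdot\frac{32p^2\,OPT_j}{\lambda^2}=64S^3(\mu n_j)^2\,OPT_j .$$
In both situations $pF_j\le4S(\mu n_j+OPT_j)$. Summing gives $pF=O(S)\,OPT$, which proves the upper bound in (2).

*Case 2: Algorithm 4.* An advised probe requires $u\le1/2$, so $pF_j\le16n_j^2/\lambda$. With Step 1, this gives $p\,\mathbb EF=O(\sqrt{\kappa/\lambda^3})\,OPT$.

It remains to show that $p\,\mathbb EF=O(R)\,OPT$. Since $R\le\kappa$, we have $G\le2p/R$, and so
$$pG\le2\lambda R^2\mu^2. \tag{9}$$
Put each advised probe in the first of the following groups that applies.

(a) *It is in the last $G$ slots of its phase.* By (9), these probes cost at most $\min\{pG,16n_j^2/\lambda\}\le4n_j\sqrt{pG/\lambda}\le6R\mu n_j$ in phase $j$.

(b) *Its slot is not dense.* At the last such probe in phase $j$ we have $pN<16R\mu\tau$. So these probes cost at most $16R\mu n_j$.

(c) *The next $G$ slots are all OFF.* For a probe in slot $t$, this implies $o(t+G)\ge G$. There are at most $OPT/G$ such slots, and they cost at most $R\cdot OPT$.

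(d) *All other advised probes.* Say that a dense slot *fires* if it schedules a check probe in an ON slot. Call a dense slot *live* if one of the next $G$ slots is ON and no earlier slot of its phase has fired. A phase ends within $G$ slots of a firing, so every probe in group (d) is in a live slot.

A dense slot has $\delta=u\ge\lambda R\mu/(2\tau)$. Given the past, a live slot therefore fires with probability at least
$$\frac{\delta}{4G}\ge\frac{\lambda R\mu}{8G\tau}\ge\frac p{16R\mu\tau},$$
by (9). At most one live slot fires in each phase. Hence
$$p\,\mathbb E[\#\text{ live slots}]\le16R\mu\;\mathbb E\sum_{t\text{ live and firing}}\tau_t\le16R\mu T .$$

Each group costs $O(R)\,OPT$ in expectation, which proves the upper bound in (3). ∎

## Appendix E: Proof of Lemma 3

Write $C_{\mathcal P}=C(\mathbf s,\mathcal P)=C_A+C_H$, where $C_A=\sum_{t\in\mathcal P}(p+cs(t))$ and $C_H$ is the staleness cost of following $\mathcal P$. Define the *savings*
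$$J=\sum_{t\in\mathcal P}\delta_t\,(p+cs(t)).$$
Each $\delta_t$ is determined by the past. So the advised probes and their transmissions have expected cost $C_A-\mathbb EJ$.

For an ON slot $\sigma\in\mathcal P$, let $m_\sigma$ be its distance to the next such slot, or to $T+1$ if there is none. Since $K\ge1$,
$$C_{\mathcal P}\ge\sum_\sigma\big(K+H(m_\sigma-1)\big)\ge\sum_\sigma m_\sigma^2/4 .$$
Before the first such slot, the algorithm's AoI is at most the prediction's. During $[\sigma,\sigma+m_\sigma)$ it exceeds the prediction's by at most $a(\sigma)$. The conditional expectation of $a(\sigma)$ given the past is at most $\delta_\sigma\tau_\sigma$. Thus
$$\mathbb EB\le C_H+\mathbb E\sum_\sigma\delta_\sigma\tau_\sigma m_\sigma .$$

A term with $\delta_\sigma<1$ is at most $\delta_\sigma^2\tau_\sigma^2/\lambda+\lambda m_\sigma^2/4$. We group the terms with $\delta_\sigma=1$ by phase. Let $\sigma^*$ be the last of them in a phase, and let $\tau_*$ be its position. The earlier ones have $\tau_\sigma\le\tau_*$ and $\sum m_\sigma\le\tau_*$. The group therefore contributes at most
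$$\tau_*^2+\tau_*m_{\sigma^*}\le2\tau_*^2/\lambda+\lambda m_{\sigma^*}^2/4 .$$
Let $Y_1=\sum2\tau_*^2/\lambda$, summed over the phases that have such a slot, and let $Y_2=\sum_{\sigma:\delta_\sigma<1}\delta_\sigma^2\tau_\sigma^2/\lambda$. Let $C_0$ be the sum of $B$ and the cost of the advised probes and their transmissions. We have shown that
$$\mathbb EC_0\le(1+\lambda)C_{\mathcal P}+\mathbb E[Y_1+Y_2-J]. \tag{10}$$
If $\sigma^*$ is young, then $2\tau_*^2/\lambda\le K/2$, which is half of the savings at $\sigma^*$.

*Case 1: Algorithm 3.* Here $Y_2=0$. If $\sigma^*$ is not young, then $2\tau_*^2/\lambda<\lambda pN$. Hence $Y_1\le J/2+\lambda C_A$, and (10) gives $C_0\le(1+2\lambda)C_{\mathcal P}$. By Lemma 5, the total cost is at most $(1+6\lambda)(1+2\lambda)C_{\mathcal P}$.

*Case 2: Algorithm 4.* Consider a predicted slot $t$ with parameters $N$, $\tau$ and $u$. Let $J_t$ be the savings in its phase up to and including $t$. For $i\le N$, the $i$-th predicted slot of the phase has $\delta\ge\min\{1,iu/N\}\ge(i/N)\min\{1,u\}$. Therefore
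$$J_t\ge\frac{pN}2\min\{1,u\}=\frac{16\tau^2}\lambda\,u\min\{1,u\}. \tag{11}$$
We charge four quantities to the savings.

- If $\sigma^*$ is not young, it has $u>1/2$, so (11) gives $J_{\sigma^*}\ge4\tau_*^2/\lambda$. Together with the young case, $Y_1\le J/2$.
- By (11), the term of $\sigma$ in $Y_2$ is at most $J_\sigma/16$. Given the past, this ON slot is probed and ends its phase with probability at least $1/2$. Hence $\mathbb EY_2\le\frac18\mathbb E\sum_\sigma J_\sigma\mathbf 1\{\sigma\text{ ends its phase}\}\le\mathbb EJ/8$.
- The expected cost of making the check probes is at most $\mathbb E\sum_{t\in\mathcal P}p\delta_t/4\le\mathbb EJ/4$.
- A check probe can cause a transmission only in a phase with a dense slot $t$. Since $N\le\tau$, density forces $R\le\kappa$. Then $\lambda\kappa\ge1$ and $\lambda R^2\ge1$. By (11), $J_t\ge\lambda(pN)^2/(64\tau^2)\ge4\lambda R^2\mu^2\ge8K$. These transmissions therefore cost at most $J/8$.

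The four charges total at most $\mathbb EJ$. By (10), $C_0$ and the check probes with their transmissions have expected cost at most $(1+\lambda)C_{\mathcal P}$. By Lemma 5(a), the total expected cost is at most $(1+6\lambda)(1+\lambda)C_{\mathcal P}$.

In both cases the factor is at most $1+10\lambda\le1+\varepsilon$. ∎

## Appendix F: Proof of Lemma 4

Fix a $(1+\varepsilon)$-consistent, $\beta$-robust algorithm. Its *null run* for a given prediction is its run on the all-OFF channel. On any channel, the algorithm behaves as in the null run until it first probes an ON slot. We need two observations.

**Observation 1.** *If $\mathcal P$ has $M$ slots in $[1,t]$ and the null run makes $Q$ probes there, then $p(\mathbb EQ-M)\le\varepsilon(H(t)+pM)$.*

This is the consistency condition on the all-OFF channel of length $t$.

**Observation 2.** *Let $\varepsilon\le1/64$ and $|\mathcal P|=M$. Suppose the null run leaves a predicted slot $\sigma\ge\mu$ unprobed with probability at least $1/2$, and makes $Q$ probes before $\sigma$. Then*
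$$(1+\varepsilon)pM-p\,\mathbb EQ\ge\sigma^2/(32\varepsilon).$$

*Proof.* Let $m=\lfloor\sigma/(2\varepsilon)\rfloor-1$, so that $m\ge\sigma/(4\varepsilon)$ and $\varepsilon H(m)\le\sigma m/4$. Take the channel of length $\sigma+m$ whose only ON slot is $\sigma$. The prediction pays at most $H(\sigma-1)+H(m)+pM+c$. The algorithm pays at least $H(\sigma-1)+H(m)+\sigma m/2+p\,\mathbb EQ$ in expectation. Using consistency and $c\le\sigma^2/2$,
$$(1+\varepsilon)pM-p\,\mathbb EQ\ge\frac{\sigma m}4-2\sigma^2\ge\frac{\sigma^2}{16\varepsilon}-2\sigma^2\ge\frac{\sigma^2}{32\varepsilon}.\qquad∎$$

**First term of (2).** Let $y=(\kappa/\varepsilon)^{2/3}$, $n=\lceil y\mu\rceil$ and $\mathcal P=\emptyset$. By Observation 1, the null run makes $Q\le\varepsilon n^2/p\le4\sqrt y\,\mu$ probes in $[1,n]$. Take the channel of length $n$ that is ON exactly in the unprobed slots. The algorithm pays at least $y^2\mu^2/2$. By Lemma 1(ii), $OPT\le\mu n+Q^2\le18y\mu^2$. Hence $\beta\ge y/36$.

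**Second term of (2).** Let $S=\min\{\kappa,(\kappa/\varepsilon^2)^{2/3}\}$. We may assume $\kappa^{-1/2}\le\varepsilon\le1/64$, since otherwise $S=O(y)$. Then $\varepsilon^2S\ge1$. Put
$$n=\lceil\varepsilon^2S\mu\rceil,\qquad M=\Big\lfloor\frac{n^2}{128\varepsilon^2p}\Big\rfloor,\qquad\mathcal P=\{n+2,n+4,\dots,n+2M\}.$$
We have $M\ge1$ because $n^2\ge\mu^2\ge2p$. We have $M\le n/64$ because $n\le2\varepsilon^2S\mu$ and $S\le\kappa$. Let $T=n+2M\le2n$.

We claim that the null run probes every slot of $\mathcal P$. Otherwise, let $\sigma$ be the first predicted slot it omits, say the $i$-th. Delete all later slots from $\mathcal P$. This does not affect the run up to $\sigma$, since the prediction arrives slot by slot. Observation 2 with $Q\ge i-1$ gives $p+\varepsilon pi\ge\sigma^2/(32\varepsilon)$. But both terms on the left are at most $\sigma^2/(128\varepsilon)$, a contradiction.

By Observation 1, the number $Z$ of probes outside $\mathcal P$ is thus at most $\varepsilon(4n^2+pM)/p\le n^2/(\varepsilon p)$. It follows that
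$$Z^2\le8\mu n\,\varepsilon^4S^3/\kappa^2\le8\mu n .$$
Again take the channel that is ON exactly in the unprobed slots. An OFF run containing $e$ slots outside $\mathcal P$ has length at most $2e+1$. By Lemma 1(ii), $OPT\le\mu T+T+9Z^2=O(\mu n)$. The algorithm pays at least $pM\ge n^2/(256\varepsilon^2)\ge S\mu n/256$. Hence $\beta=\Omega(S)$.

**A random channel for (3).** Let $x=\sqrt{\kappa/\varepsilon}$. Take an integer $n$ with $\mu\le n\le x\mu/2$, and a prediction with no slot in $[1,n]$. Consider the channel of length $n+M$ in which a uniformly random residue class modulo $g$ is ON within $[1,n]$, and all other slots are OFF. Updating in every ON slot shows that
$$OPT=O(\mu n+M^2) \tag{12}$$
for every realization.

By Observation 1, the null run makes at most $\varepsilon n^2/p\le\mu/4$ probes in $[1,n]$ in expectation. Each of these slots is ON with probability $1/g$. So with probability at least $3/4$, the algorithm never probes an ON slot and follows the null run throughout.

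**First term of (3).** If $x\le4$, there is nothing to prove. Otherwise take $n=\lfloor x\mu/2\rfloor$, $M=0$ and $\mathcal P=\emptyset$. The expected cost is at least $\frac34H(n)$. By (12), $\beta=\Omega(n/\mu)=\Omega(x)$.

**Second term of (3).** We may assume $1/\kappa\le\varepsilon\le1/64$, since otherwise this term is $O(x)$. Put
$$v=\min\{x/4,(\varepsilon\kappa)^{2/3}\}\ge1,\qquad n=\lceil v\mu\rceil,\qquad M=\Big\lfloor\frac{n^2}{128\varepsilon p}\Big\rfloor\ge1,$$
and let $\mathcal P=\{n+1,\dots,n+M\}$. Then $n\le2v\mu\le x\mu/2$.

Since $(1+\varepsilon)pM\le n^2/(64\varepsilon)$, Observation 2 shows that the null run probes each slot of $\mathcal P$ with probability more than $1/2$. On the random channel, each is therefore probed with probability at least $1/4$. The expected cost is at least $pM/4=\Omega(\mu nv/\varepsilon)$.

On the other hand, $M^2\le8\mu n\,v^3/(\varepsilon\kappa)^2\le8\mu n$, so (12) gives $OPT=O(\mu n)$. Therefore
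$$\beta=\Omega(v/\varepsilon)=\Omega\Big(\min\big\{(\kappa/\varepsilon^3)^{1/2},\ (\kappa^2/\varepsilon)^{1/3}\big\}\Big).$$
Each of the two arguments for (3) uses one fixed prediction, so both apply when $\mathcal P$ is announced at time 0. ∎
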